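\documentclass[12pt]{article}
\usepackage{amsmath,latexsym}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\e}{{\rm e}}
\newcommand{\bsquare}{\hbox{\rule{6pt}{6pt}}}
\begin{document}

\begin{center}
A SHORT PROOF OF THE KOMORI--HIROSE THEOREM\\
FOR THE THREE-PARAMETER LOGNORMAL DISTRIBUTION
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

A short proof is given of the theorem on which Komori and Hirose base their
estimation algorithm for the three-parameter lognormal distribution. The
proof compares each transformed observation with the mode of the fitted
distribution. In terms of the resulting ratios $w_i$, the derivative of the
objective function is a positive multiple of $\sum w_i\ln w_i$, and the
central statement of the theorem reduces to the fact that $w-1$ and $\ln w$
have the same sign. All five statements are proved in full, for any sample
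whose values are not all equal.

\vskip 5mm
\noindent{\bf 1\quad INTRODUCTION}

Skewed data with an unknown threshold are often modelled by the
three-parameter lognormal distribution, whose density is
\[
\frac{1}{\sqrt{2\pi}\,(x-\alpha)\beta}
\exp\left[-\frac{\{\ln((x-\alpha)/\gamma)\}^2}{2\beta^2}\right],
\qquad x>\alpha,\ \beta>0,\ \gamma>0.
\tag{1.1}
\]
Throughout, the observations are ordered as $x_1\ge x_2\ge\cdots\ge x_n$, and
our only assumption is $x_1>x_n$. The likelihood has no upper bound as
$\alpha$ approaches $x_n$. Following Hill (1963), one therefore estimates the
parameters by a local maximum away from this singularity, known as the
primary relative maximum (PRM).

Munro and Wixley (1970) have introduced a parameterization in which the shape
parameter, written $\lambda$, can be given either sign. Cheng and Iles (1990)
have studied the normal model that arises from it as $\lambda\to0$. Komori
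and Hirose (2004) have rewritten this extended density as
\[
\frac{1}{\sqrt{2\pi}\,(\lambda x+\tau)}
\exp\left[-\frac{\{\ln(\lambda x+\tau)-s\}^2}{2\lambda^2}\right],
\qquad \lambda x+\tau>0,\ \lambda\ne0,
\tag{1.2}
\]
which for $\lambda>0$ is (1.1) with $\alpha=-\tau/\lambda$, $\beta=\lambda$
and $\gamma=\e^s/\lambda$. Eliminating $s$ leaves an objective function
$F(\lambda,\tau)$. Their theorem consists of five statements on $F$. It
guarantees that, for each $\lambda$, bisection finds the unique maximizer in
$\tau$, so that a PRM can be read from the profile of $F$. Later work by Vera
and D\'{\i}az-Garc\'{\i}a (2008) and Komori (2015) has examined how the
parameterization performs numerically. For the generalized extreme value
distribution, Zhang and Shaby (2020) have obtained a similar uniqueness
result at fixed shape from an inequality of Seitz.

The only proof of the theorem known to us is the original one. Its main work
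lies in the third statement, which gives uniqueness. There the equation
$\partial^2F/\partial\tau^2=0$ is solved for the mean of the logarithms, and
the solution is inserted into $\partial F/\partial\tau$. The outcome is
regrouped into quotients of sums, and its sign is found from the positivity
of a variance together with the inequality
\[
\frac{\sum_i a_i\ln a_i}{\sum_i a_i}\le
\frac{\sum_i a_i^2\ln a_i}{\sum_i a_i^2}\qquad(a_i>0),
\tag{1.3}
\]
which is quoted without proof. The calculations for the second, fourth and
fifth statements are omitted.

In this article we show that the elimination, the regrouping and (1.3) can
all be dispensed with. Once the two derivatives are scaled by the fitted
mode, they can be compared term by term. The same scaling makes the first
two statements almost immediate, and the last two are read from one formula
for $F$.

Section 2 contains the objective function, the theorem and the whole proof.
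In Section 3 we relate the argument to earlier ideas and apply it to the
profile for large $|\lambda|$. Section 4 is a summary.

\vskip 4mm
\noindent{\bf 2\quad TWO-PARAMETER ESTIMATION AND THE MODE}

We begin by recalling the objective function. Put
$z_i\defeq\lambda x_i+\tau$ and $y_i\defeq\ln z_i$ on the domain where
$\lambda\ne0$ and every $z_i$ is positive. Indices run from $1$ to $n$, a bar
denotes the arithmetic mean, and a prime denotes differentiation in $\tau$.
Note that the $z_i$ are never all equal.

Up to an additive constant, the log-likelihood of (1.2) is
$-\sum_i(y_i-s)^2/(2\lambda^2)-\sum_iy_i$. It is largest at $s=\bar y$, where
its value is
\[
F(\lambda,\tau)\defeq\frac{1}{2n\lambda^2}\Bigl(\sum_i y_i\Bigr)^2
-\frac{1}{2\lambda^2}\sum_i y_i^2-\sum_i y_i .
\tag{2.1}
\]
Since $\sum_{i<j}(y_i-y_j)^2=n\sum_iy_i^2-(\sum_iy_i)^2$, we also have
\[
F(\lambda,\tau)=-\frac{1}{2n}\sum_{i<j}
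\Bigl(\frac{y_i-y_j}{\lambda}\Bigr)^2-\sum_i y_i .
\tag{2.2}
\]

In the theorem, $\tau_U^{+}$ and $\tau_U^{-}$ are the functions of Komori and
Hirose, rearranged so that no division by $x_n$ or $x_1$ occurs. Their
assumptions $x_1>x_2$ and $x_{n-1}>x_n$ are not needed.

\vskip 3mm
\noindent{\bf Theorem} (Komori and Hirose, 2004)\quad Let
\begin{align*}
\tau_U^+(\lambda)&\defeq-\lambda x_n+
\frac{\lambda(\bar x-x_n)}{\e^{\lambda^2}-1}\qquad(\lambda>0),\\
\tau_U^-(\lambda)&\defeq-\lambda x_1+
\frac{\lambda(\bar x-x_1)}{\e^{\lambda^2}-1}\qquad(\lambda<0).
\end{align*}
The function $F$ has the following five properties.
\begin{enumerate}
\item[1)] $F'(\lambda,\tau_U^+(\lambda))<0$ if $\lambda>0$, and
$F'(\lambda,\tau_U^-(\lambda))<0$ if $\lambda<0$.
\item[2)] $F'(\lambda,\tau)\to+\infty$ as $\tau\to-\lambda x_n+0$ if
$\lambda>0$, and as $\tau\to-\lambda x_1+0$ if $\lambda<0$.
\item[3)] If $F''(\lambda,\tau)=0$, then $F'(\lambda,\tau)<0$.
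\item[4)] $F(\lambda,\tau_U^+(\lambda))\to+\infty$ as $\lambda\to+\infty$,
and $F(\lambda,\tau_U^-(\lambda))\to+\infty$ as $\lambda\to-\infty$.
\item[5)] For $\tau>0$ the limit
$F_0(\tau)\defeq\lim_{\lambda\to\pm0}F(\lambda,\tau)$ exists, and $F_0$
attains its maximum at
\[
\tau^*\defeq\frac1n\sqrt{\sum_{i<j}(x_i-x_j)^2}.
\]
\end{enumerate}
\hfill\bsquare

\noindent{\it Proof.} Replacing $(\lambda;x_1,\dots,x_n)$ by
$(-\lambda;-x_n,\dots,-x_1)$ only permutes the $z_i$, and it exchanges the
statements for the two signs of $\lambda$. We may thus take $\lambda>0$, so
that $z_n$ is the smallest $z_i$.

Differentiating (2.1) twice, with $y_i'=1/z_i$, gives
\begin{align*}
\lambda^2F'&=\sum_i\frac{\bar y-\lambda^2-y_i}{z_i},\\
-\lambda^2F''&=\sum_i\frac{\bar y-\lambda^2-y_i}{z_i^2}
+\sum_i\frac1{z_i^2}-\frac1n\Bigl(\sum_i\frac1{z_i}\Bigr)^2 .
\end{align*}
Let $m\defeq\exp(\bar y-\lambda^2)$, which is the mode of the lognormal
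distribution fitted to the $z_i$, and let $w_i\defeq m/z_i$. Then
$\bar y-\lambda^2-y_i=\ln w_i$. Multiplying the two equations by $m$ and
$m^2$ respectively, we get
\begin{align*}
\lambda^2mF'&=\sum_i w_i\ln w_i,\tag{2.3}\\
-\lambda^2m^2F''&=\sum_i w_i^2\ln w_i+\sum_i(w_i-\bar w)^2.\tag{2.4}
\end{align*}

1) At $\tau=\tau_U^+(\lambda)$ we have
$\bar z=z_n+\lambda(\bar x-x_n)=\e^{\lambda^2}z_n$. The geometric mean
$\e^{\bar y}$ is less than the arithmetic mean $\bar z$, so $m<z_n$. Hence
every $w_i$ is less than $1$, and every term of the sum in (2.3) is negative.

2) As $z_n\to+0$, all the $z_i$ stay bounded and
$z_1\to\lambda(x_1-x_n)>0$. Hence $m\to+0$ and
$w_n\ge\e^{-\lambda^2}(z_1/z_n)^{1/n}\to+\infty$. Since $w\ln w\ge-1/\e$ for
all $w>0$, the sum in (2.3) tends to $+\infty$, and so does $F'$.

3) Subtracting (2.3) from (2.4), we obtain
\[
-\lambda^2m\,(F'+mF'')=\sum_i w_i(w_i-1)\ln w_i+\sum_i(w_i-\bar w)^2>0,
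\tag{2.5}
\]
because $w_i-1$ and $\ln w_i$ have the same sign and the $w_i$ are not all
equal. Thus $F''=0$ implies $F'<0$.

4) Let $k\ge1$ be the number of observations equal to $x_n$. At
$\tau=\tau_U^+(\lambda)$,
\[
z_i=\lambda(x_i-x_n)+\frac{\lambda(\bar x-x_n)}{\e^{\lambda^2}-1}.
\]
So, as $\lambda\to+\infty$, $y_i/\lambda^2$ tends to $-1$ for these $k$
observations and to $0$ for the others. By (2.2),
\[
\frac{F(\lambda,\tau_U^+(\lambda))}{\lambda^2}\to
-\frac{k(n-k)}{2n}+k=\frac{k(n+k)}{2n}>0.
\tag{2.6}
\]

5) Fix $\tau>0$. As $\lambda\to0$ from either side, $y_i\to\ln\tau$ and
$(y_i-y_j)/\lambda\to(x_i-x_j)/\tau$. By (2.2),
\[
F_0(\tau)=-\frac n2\Bigl(\frac{\tau^*}{\tau}\Bigr)^2-n\ln\tau .
\]
Its derivative $n\{(\tau^*)^2-\tau^2\}/\tau^3$ is positive for $\tau<\tau^*$
and negative for $\tau>\tau^*$.\hfill$\Box$

\vskip 3mm
What the bisection method requires now follows. Fix $\lambda>0$, the other
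sign being symmetric. By 1) and 2), $F'$ has a zero $\tau_0(\lambda)$ in
$(-\lambda x_n,\tau_U^+(\lambda))$. By (2.5), $F''<0$ at every zero of $F'$,
so every stationary point is a strict local maximum. Two such points would
have a local minimum between them, which is impossible. Hence
$\tau_0(\lambda)$ is the only zero of $F'$, and it maximizes
$F(\lambda,\cdot)$ over the whole half-line $\tau>-\lambda x_n$.

\vskip 4mm
\noindent{\bf 3\quad DISCUSSION}

We first say what is taken from earlier work. The two derivatives, before
scaling, are those in the appendix of Komori and Hirose (2004). The
comparison of means in 1) is their use of Jensen's inequality, and the
variance in (2.5) also occurs in their proof. The equation $F'=0$ is a form
of the classical likelihood equation for the threshold (Cohen, 1951). The
formula for the lognormal mode is standard, and the mode has been used as a
parameter in other settings, for example in regression by Galarza and Lachos
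(2026). Pairing two factors of equal sign is the device in the usual proof of
Chebyshev's sum inequality (Hardy, Littlewood and P\'olya, 1952), and (1.3)
is a case of the weighted form of that inequality.

Our contribution is the choice of $m$ as the multiplier in $F'+mF''$. The
elimination in the original proof amounts to using the multiplier
$\sum_i z_i^{-1}/\sum_i z_i^{-2}$. With that choice the logarithmic terms
need not have a common sign, and (1.3) is called on to control their sum.
With $m$, each of them has the right sign on its own.

The ratios $w_i$ also determine the growth of the profile for large
$|\lambda|$, although the theorem does not depend on this. Let $\lambda>0$
and $\tau=\tau_0(\lambda)$, so that $\sum_iw_i\ln w_i=0$. The largest ratio
$w_n$ is then at least $1$, while $w\ln w\ge w-1$ gives $\sum_iw_i\le n$.
Therefore
\[
0\le\bar y-\lambda^2-y_n\le\ln n .
\tag{3.1}
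\]
As $\lambda\to+\infty$ we have $z_n\to0$, because
$\tau_0(\lambda)<\tau_U^+(\lambda)$. Hence $y_i/\lambda^2\to0$ whenever
$x_i>x_n$, and $\bar y=(k/n)y_n+o(\lambda^2)$. From (3.1) and then (2.2),
\[
\frac{\ln(\lambda x_n+\tau_0(\lambda))}{\lambda^2}\to-\frac{n}{n-k},
\qquad
\frac{F(\lambda,\tau_0(\lambda))}{\lambda^2}\to\frac{kn}{2(n-k)}.
\]
For $k=1$, Komori and Hirose (2004, Section 5) place the absolute value of
the first limit in $[1,2n/(n-1))$. We see that it equals $n/(n-1)$. They also
suggest $F(\lambda,\tau_U^+(\lambda))$ as a substitute for the profile when
$\lambda$ is large. By (2.6), the ratio of the substitute to the profile
tends to $1-k^2/n^2$. The same conclusions hold as $\lambda\to-\infty$, with
$x_1$ and its multiplicity in place of $x_n$ and $k$.

\vskip 4mm
\noindent{\bf 4\quad SUMMARY}

We have proved the five statements of the Komori--Hirose theorem from
elementary calculus and the inequality of the arithmetic and geometric means,
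allowing ties at the extreme observations. Scaling by the fitted mode gives
the first three, and shows that $F'+mF''<0$ on the whole domain. Writing $F$
through pairwise differences gives the other two. The same formulas yield the
exact leading term of the profile as $|\lambda|\to\infty$.

\vskip 4mm
\noindent{\it References}
\vskip 3mm

\noindent Cheng, R.C.H. and Iles, T.C. (1990). Embedded models in
three-parameter distributions and their estimation,
{\it J. Royal Statist. Soc.} B, {\bf 52}, 135--149.
\vskip 3mm

\noindent Cohen, A.C. (1951). Estimating parameters of logarithmic-normal
distributions by maximum likelihood, {\it J. Amer. Statist. Assoc.},
{\bf 46}, 206--212.
\vskip 3mm

\noindent Galarza, C.E. and Lachos, V.H. (2026). Parametric modal regression
for right-censored positive responses, arXiv:2603.07099.
\vskip 3mm

\noindent Hardy, G.H., Littlewood, J.E. and P\'olya, G. (1952).
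{\it Inequalities}, 2nd ed., Cambridge, Cambridge University Press.
\vskip 3mm

\noindent Hill, B.M. (1963). The three-parameter lognormal distribution and
Bayesian analysis of a point-source epidemic, {\it J. Amer. Statist. Assoc.},
{\bf 58}, 72--84.
\vskip 3mm

\noindent Komori, Y. (2015). Suitable algorithm associated with a
parameterization for the three-parameter lognormal distribution,
{\it Comm. Statist.--Simulation Comput.}, {\bf 44}, 239--246.
\vskip 3mm

\noindent Komori, Y. and Hirose, H. (2004). Easy estimation by a new
parameterization for the three-parameter lognormal distribution,
{\it J. Statist. Comput. Simulation}, {\bf 74}, 63--74; arXiv:1311.3753.
\vskip 3mm

\noindent Munro, A.H. and Wixley, R.A.J. (1970). Estimators based on order
statistics of small samples from a three-parameter lognormal distribution,
{\it J. Amer. Statist. Assoc.}, {\bf 65}, 212--225.
\vskip 3mm

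\noindent Vera, J.F. and D\'{\i}az-Garc\'{\i}a, J.A. (2008). A global
simulated annealing heuristic for the three-parameter lognormal maximum
likelihood estimation, {\it Comput. Statist. Data Anal.}, {\bf 52},
5055--5065.
\vskip 3mm

\noindent Zhang, L. and Shaby, B. (2020). Uniqueness and global optimality of
the maximum likelihood estimator for the generalized extreme value
distribution, arXiv:2008.06400.

\end{document}
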